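# Explicit Mean Square Stabilizability Conditions for Markov Jump Linear Systems with Commuting State Matrices and One Single-Input Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the coupled Riccati test for mean square stabilizability of a discrete-time Markov jump linear system can be replaced by an explicit one. We assume that the state matrices commute and that a scalar input acts in only one mode. The state dimension, the number of modes and the transition matrix are arbitrary. Stabilizability is then decided by a spectral radius, a rank condition and the positivity of the solution of a *linear* equation. As a consequence, we obtain in closed form the exact stabilizability region of every single-input plant controlled over a two-state Markov packet-loss channel. The structural assumptions cannot be dropped. With noncommuting matrices, with two inputs, or with two actuated modes, a test by polynomial inequalities in the transition probabilities can require a degree exponential in the state dimension. In the last case this happens even for a single-input plant over a packet-loss channel.

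## 1 Introduction

A Markov jump linear system (MJLS) is a linear system whose matrices are selected by a Markov chain. Conditions for its steady-state control go back to Chizeck, Willsky and Castañón [3]. Birdwell, Castañón and Athans [4] studied the case in which the state matrix does not jump. Mean square stabilizability can be tested by linear matrix inequalities (LMIs) [2]. Han, Li, Wang and Zhang [1] asked for a necessary and sufficient condition that is easy to check, and proved that stabilizability is equivalent to the existence of a positive definite solution of a coupled algebraic Riccati equation (CARE).

These tests are implicit. They do not show how stabilizability depends on the eigenvalues of the plant or on the statistics of the chain. The difficulty appears already for the packet-loss model
$$x(k+1)=Ax(k)+\gamma(k)\,b\,u(k),\qquad \gamma(k)\in\{0,1\},\tag{1}$$
with a scalar input and a stabilizable pair $(A,b)$. For independent losses of probability $\pi$, the exact condition is $\pi\mathcal M^2<1$, where $\mathcal M$ is the product of the moduli of the unstable eigenvalues [5], [6], [7].

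Losses often occur in bursts, and the standard model for this is a two-state Markov chain. For that model the literature gives LMI and Riccati conditions, analytic bounds, and formulas for special plants such as scalar ones [8]–[11]. An explicit condition is also known when additional processing is allowed at the ends of the link [12]. We know of no exact formula for (1) with a general $A$. The explicit criteria in [16], [17] concern other classes of systems.

This paper has three main results.

First, suppose that the state matrices of an MJLS commute and that a scalar input acts in only one mode. Then the CARE can be replaced by a coupled Lyapunov equation on the unstable subspace, a spectral radius condition and a rank condition (Theorem 3). Jordan blocks, marginal eigenvalues, and periodic or reducible chains are allowed. The result rests on an explicit test for all single-input systems with i.i.d. parameters and commuting state matrices (Theorems 1 and 2).

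Second, we determine the exact stabilizability region of (1) over a two-state channel (Theorem 4). Let $\pi$ be the stationary loss probability and $\mu$ the correlation coefficient of successive losses. If $(A,b)$ is stabilizable, $\rho(A)>1$ and $\mu\ge0$, the condition is
$$\mu\rho(A)^2<1\quad\text{and}\quad \pi<\frac1{1+\rho(G^{-1}H)}.$$
Here $G$ and $H$ solve $A_uGA_u'-G=b_ub_u'$ and $H-\mu A_uHA_u'=b_ub_u'$ on the strictly unstable part $(A_u,b_u)$.

Third, we show where such tests stop. For fixed system matrices, our test uses polynomials of polynomially bounded degree in the transition probabilities. If any one structural assumption is relaxed, exponential degree can be necessary (Theorem 5).

Sampling a Markov system at its returns to one mode is a known device; see [9]. The key step in Theorem 2 is a matrix form of a fact from the theory of complete Nevanlinna–Pick kernels [14]: a Hermitian matrix with positive diagonal and only one positive eigenvalue has a positive semidefinite entrywise reciprocal.

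*Notations:* $X'$, $X^*$ and $\rho(X)$ denote the transpose, conjugate transpose and spectral radius. For Hermitian $X$, the relation $X>0$ ($X\ge0$) means positive definite (semidefinite). $\mathrm E$ denotes expectation. Conditions on a zero-dimensional space are vacuous.

## 2 Stabilization of Systems with Independent Parameters

### 2.1 Problem Statement

Consider
$$\xi(j+1)=M_j\xi(j)+h_ju(j),\qquad \xi(j)\in\mathbb R^n,\quad u(j)\in\mathbb R,\tag{2}$$
where the $(M_j,h_j)$ are independent copies of a pair $(M,h)$ with finite second moments.

**Assumption 1.** $M$ takes its values in a commutative algebra $\mathbb A$ of real matrices that contains $I$.

For a random square matrix $N$, put $\mathcal L_N(X)=\mathrm E[NXN^*]$ and $\varrho(N)=\rho(\mathcal L_N)$. The following facts are standard.

- The recursion $\xi(j+1)=N_j\xi(j)$ is mean square stable if and only if $\varrho(N)<1$. Equivalently, $X>\mathcal L_N(X)$ for some $X>0$.
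- $\varrho(N)$ is an eigenvalue of both $\mathcal L_N$ and its adjoint, with positive semidefinite eigenvectors.

We call (2) *stabilizable* if $\varrho(M+hK)<1$ for some real row $K$.

*Problem 1:* Decide stabilizability of (2) by solving only linear equations.

A *character* of $\mathbb A$ is a function $\chi$ such that, for some complex $v\ne0$, we have $Tv=\chi(T)v$ for all $T\in\mathbb A$. The characters are the diagonal entries in a simultaneous triangularization, and each also has a common left eigenvector. Inside expectations, $\chi$ stands for $\chi(M)$.

Call $\chi$ *stable*, *critical* or *unstable* according as $\nu(\chi)=\mathrm E|\chi|^2$ is less than, equal to or greater than one. The joint generalized eigenspaces give a real invariant decomposition
$$\mathbb R^n=V_s\oplus V_c\oplus V_u .$$
The subscript $u$ denotes the restriction to, or component in, $V_u$. We call $(M_u,h_u)$ the *unstable part*.

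### 2.2 Reduction to the Unstable Part

**Lemma 1.** (i) For jointly distributed $N_1,N_2$, we have $\rho(\mathrm E[N_1\otimes\bar N_2])^2\le\varrho(N_1)\varrho(N_2)$. In particular, $\varrho$ of a block triangular random matrix is the largest $\varrho$ of its diagonal blocks.

(ii) System (2) is stabilizable if and only if there is a Hermitian $\Omega\ge0$ of order $n+1$ whose leading block of order $n$ satisfies
$$\Omega_{11}>\mathrm E\big[(M\ \ h)\,\Omega\,(M\ \ h)'\big].\tag{3}$$
A complex stabilizing gain therefore implies a real one. Stabilizability also passes to quotients by $\mathbb A$-invariant subspaces.

(iii) On $V_u$, neither $\mathrm E[M'XM]=X$ nor $\mathrm E[MXM']=X$ has a nonzero solution $X\ge0$.

*Proof.* (i) Write the $k$th power of $\mathrm E[N_1\otimes\bar N_2]$ as the expectation of a product of independent copies. Apply the Cauchy–Schwarz inequality and take $k$th roots. For block triangular $N$, the matrix $\mathrm E[N\otimes\bar N]$ is block triangular with diagonal blocks of this form.

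(ii) Given a real or complex stabilizing $K$, choose $X>0$ with $X>\mathcal L_{M+hK}(X)$ and put $\Omega=\binom IKX\binom IK^*$. Conversely, replace $\Omega$ by its real part and put $K=\Omega_{21}\Omega_{11}^{-1}$. Then $\binom IK\Omega_{11}\binom IK'\le\Omega$, so $\Omega_{11}>\mathcal L_{M+hK}(\Omega_{11})$. For a quotient, apply the quotient map on both sides of (3).

(iii) In the first equation, $\ker X$ is invariant under almost every value of $M$. If $X\ne0$, these values have a common eigenvector $v$ modulo $\ker X$, whose eigenvalue is given by an unstable character $\chi$. Then $0<v^*Xv=\nu(\chi)v^*Xv$, a contradiction. For the second equation, use $M'$. ∎

**Lemma 2.** Under Assumption 1, system (2) is stabilizable if and only if its unstable part is stabilizable and
$$\operatorname{rank}\big(\mathrm E[\bar\chi M]-I\quad \mathrm E[\bar\chi h]\big)=n\quad\text{for every critical }\chi.\tag{4}$$

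*Proof. Necessity.* The unstable part is a quotient, so Lemma 1(ii) applies. If (4) fails, then $1$ is an eigenvalue of $\mathrm E[\bar\chi(M+hK)]$ for every $K$. Lemma 1(i) gives $\varrho(M+hK)\ge1$.

*Sufficiency.* Work over $\mathbb C$. Choose a complete invariant flag $0=U_0\subset\dots\subset U_r=V_c$. We show by downward induction that the quotient by $V_s\oplus U_j$ is stabilizable. For $j=r$ this is the hypothesis.

Let $K$ stabilize the quotient for index $j$, and consider $N=M+hK$ on the quotient for index $j-1$. Let $v$ span $U_j/U_{j-1}$. Then $Kv=0$ and $Nv=\chi v$ for a critical $\chi$.

By Lemma 1(i), $1$ is a simple eigenvalue of $\mathcal L_N$, with eigenvector $vv^*$, and all other eigenvalues lie in the open unit disc. Choose the adjoint eigenvector $P=\mathrm E[N^*PN]\ge0$ with $v^*Pv=1$. The row $w=v^*P$ satisfies $w=w\,\mathrm E[\bar\chi N]$.

If $w\,\mathrm E[\bar\chi h]=0$, then also $w=w\,\mathrm E[\bar\chi M]$. Pulling $w$ back to $\mathbb C^n$ would contradict (4). Hence $w\,\mathrm E[\bar\chi h]\ne0$.

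Replace $K$ by $K+\varepsilon\kappa$. The derivative of the simple eigenvalue at $\varepsilon=0$ is
$$2\operatorname{Re}\big((\kappa v)\,w\,\mathrm E[\bar\chi h]\big).$$
This is negative for a suitable row $\kappa$, so a small $\varepsilon>0$ completes the induction step.

At $j=0$ we have a gain that vanishes on $V_s$ and stabilizes the quotient. Since $\varrho(M|_{V_s})<1$, Lemma 1(i) and (ii) finish the proof. ∎

### 2.3 Solution for the Unstable Part

A real row $c$ on $V_u$ is *cyclic* if every row has the form $cT$ with $T\in\mathbb A_u$. Equivalently, $c$ annihilates no complex common eigenvector. By commutativity, $cT=0$ then implies $T=0$.

**Theorem 1.** Under Assumption 1, system (2) is stabilizable if and only if (4) and the following two conditions hold.

(a) There is a cyclic row $c$, and the equation
$$\mathrm E[M_u'GM_u]-G=c'c\tag{5}$$
has a solution $G>0$.

(b) The linear equation
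$$\mathrm E[M_u'GTh_u]=c'\tag{6}$$
has exactly one solution $T\in\mathbb A_u$. This solution is invertible and satisfies $\mathrm E[h_u'T'GTh_u]<1$.

Any cyclic row may be used, and the solution of (5) is unique. The gain $K=-cT$ stabilizes the unstable part.

*Proof.* By Lemma 2 we may assume $V_u=\mathbb R^n$.

Evaluating (5) on common eigenvectors $v_1,v_2$ gives
$$(\mathrm E[\bar\chi_1\chi_2]-1)\,v_1^*Gv_2=\overline{cv_1}\,cv_2\ne0 .$$
The numbers $\mathrm E[\bar\chi_1\chi_2]-1$ are the eigenvalues of the operator in (5). So a solution of (5) is unique whenever it exists.

*Sufficiency.* Put $P=T'GT>0$ and $K=-cT$. Since $T$ commutes with $M$,
$$\mathrm E[M'PM]=P+K'K,\qquad \mathrm E[M'Ph]=-K',\qquad R:=1-\mathrm E[h'Ph]>0.\tag{7}$$
For every gain $F$, it follows that
$$\mathrm E[(M+hF)'P(M+hF)]=P+(F-K)'(F-K)-RF'F.\tag{8}$$

Suppose that $\varrho=\varrho(M+hK)\ge1$, and let $X\ge0$ be a corresponding eigenvector of $\mathcal L_{M+hK}$. Taking $F=K$ in (8) gives
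$$\varrho\operatorname{tr}(PX)=\operatorname{tr}(PX)-RKXK'.$$
Thus $\varrho=1$ and $KX=0$. Then $\mathcal L_M(X)=X$, contrary to Lemma 1(iii). Hence $K$ is stabilizing.

*Necessity.* We use the following standard result [13]. If (2) is stabilizable and $\varepsilon>0$, the optimal cost matrix $P_\varepsilon$ for $\mathrm E\sum_j(\varepsilon|\xi(j)|^2+u(j)^2)$ satisfies
$$P_\varepsilon=\varepsilon I+\mathrm E[M'P_\varepsilon M]-\Upsilon_\varepsilon K_\varepsilon'K_\varepsilon .$$
Here $\Upsilon_\varepsilon=1+\mathrm E[h'P_\varepsilon h]$, and $K_\varepsilon=-\Upsilon_\varepsilon^{-1}\mathrm E[h'P_\varepsilon M]$ is stabilizing.

The matrices $P_\varepsilon$ decrease as $\varepsilon\downarrow0$. The limits $P=\lim P_\varepsilon/\Upsilon_\varepsilon\ge0$ and $K=\lim K_\varepsilon$ satisfy (7), and $\varrho(M+hK)\le1$.

There is no nonzero $M$-invariant subspace in $\ker K$, because the closed loop would have $\varrho>1$ on it. This shows that $K$ is cyclic. By (8) with $F=K$, the space $\ker P$ is $M$-invariant and lies in $\ker K$. Hence $P>0$.

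For any cyclic $c$ we can write $K=-cT$. The matrix $T$ is invertible because $K$ is also cyclic. Then $G=(T')^{-1}PT^{-1}$ and $T$ satisfy (5), (6) and the inequality in (b).

It remains to prove that $T$ is unique. Summing (8) along a trajectory with a stabilizing gain $F$ gives
$$R\sum_j\mathrm Eu(j)^2=\xi(0)'P\xi(0)+\sum_j\mathrm E|(F-K)\xi(j)|^2 .$$
So $K$ is the only stabilizing gain that minimizes the input energy for every initial state. Let $\Delta\in\mathbb A$ solve the homogeneous version of (6). For small $\varepsilon$, the sufficiency argument and this identity also apply to $T+\varepsilon\Delta$. Therefore $c\Delta=0$, and so $\Delta=0$. ∎

When the input is applied before the random transition, the test simplifies to a single equation.

**Theorem 2.** Let Assumption 1 hold, and suppose that $h_u=M_ub$ for a deterministic $b\in V_u$. The unstable part is stabilizable if and only if
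$$\mathrm E[M_uZM_u']-Z=bb'\tag{9}$$
has a solution $Z>0$. In that case the operator in (9) is invertible, and $K=-b'Z^{-1}/(b'Z^{-1}b)$ is stabilizing.

*Proof.* Assume $V_u=\mathbb R^n$ and write $\mathcal L=\mathcal L_M$. For a gain $K$, put $\Pi=I+bK$. The closed loop is $M\Pi$, and $\varrho(M\Pi)=\varrho(\Pi M)$.

*Sufficiency.* For a common left eigenvector $w$, equation (9) gives $|wb|^2=(\nu(\chi)-1)wZw^*>0$. Evaluating (9) on pairs of such eigenvectors shows, as before, that $\mathcal L-I$ is invertible.

For the stated gain, $\Pi b=0$ and
$$\mathcal L_{\Pi M}(Z)=\Pi Z\Pi'=Z-\frac{bb'}{b'Z^{-1}b}.$$
Suppose that $\varrho(\Pi M)\ge1$. Pairing this identity with a corresponding adjoint eigenvector $P\ge0$ gives $\varrho(\Pi M)=1$ and $Pb=0$. Then $\Pi'P\Pi=P$, so $\mathrm E[M'PM]=P$. This contradicts Lemma 1(iii).

*Necessity.* For a stabilizing gain, choose $Y>0$ with $Y>\Pi\mathcal L(Y)\Pi'$. If $wb=0$, then $w\Pi=w$. Hence $Y-\mathcal L(Y)$ is positive definite on $b^\perp$. After multiplying $Y$ by a small positive number, Finsler's lemma gives
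$$D:=Y-\mathcal L(Y)+bb'>0.\tag{10}$$
For each common left eigenvector $w$,
$$0<wDw^*=|wb|^2-(\nu(\chi)-1)wYw^*<|wb|^2.\tag{11}$$
In particular, no such $w$ annihilates $b$, so $\mathbb Ab=\mathbb R^n$. We can therefore write
$$D=\sum_{r=1}^n(T_rb)(T_rb)',\qquad T_r\in\mathbb A .$$

Define $\mathcal N(X)=\sum_rT_rXT_r'$. By (11), $\sum_r|\chi(T_r)|^2<1$ for every character. The eigenvalues of $\mathcal N$ are the numbers $\sum_r\chi_1(T_r)\overline{\chi_2(T_r)}$, so $\rho(\mathcal N)<1$. Put
$$Z=\sum_{k\ge0}\mathcal N^k(Y)\ \ge\ Y>0 .$$
The maps $\mathcal N$ and $\mathcal L$ commute, and (10) says that $(\mathcal L-I)Y=(I-\mathcal N)(bb')$. Hence $(\mathcal L-I)Z=bb'$. ∎

**Corollary 1.** In Theorem 2, suppose that $\mathbb A_u$ is diagonalizable, with characters $\chi_1,\dots,\chi_r$ listed with multiplicity. The unstable part is stabilizable if and only if no eigen-coordinate of $b$ vanishes and the matrix
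$$\left[\frac1{\mathrm E[\chi_i\bar\chi_j]-1}\right]_{i,j=1}^r\tag{12}$$
is defined and positive definite.

*Proof.* In eigen-coordinates, (9) reads $(\mathrm E[\chi_i\bar\chi_j]-1)Z_{ij}=b_i\bar b_j$. ∎

## 3 Stabilization of MJLS

### 3.1 Problem Statement

Consider the system of [1],
$$x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k),\tag{13}$$
where $\theta(k)$ is a Markov chain on $\{1,\dots,L\}$ with transition matrix $\Lambda=(\lambda_{ij})$.

**Definition 1.** System (13) is *mean square stabilizable* if some feedback $u(k)=F_{\theta(k)}x(k)$ gives $\mathrm E|x(k)|^2\to0$ for every initial state and mode.

For such a feedback, convergence is equivalent to $\sum_k\mathrm E|x(k)|^2<\infty$ for every initial state and mode [2, Chapter 3].

**Assumption 2.** The matrices $A_1,\dots,A_L$ commute.

**Assumption 3.** The input is scalar, $B_1=b$, and $B_i=0$ for $i\ge2$.

*Problem 2:* Give an explicit necessary and sufficient condition for mean square stabilizability of (13).

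### 3.2 Solution to the Stabilization Problem

Define the block matrix
$$\mathcal A_0=\big[\lambda_{ji}\,A_i\otimes A_i\big]_{i,j=2}^L .$$
Start the chain in mode 1 and let $\tau\ge1$ be its first return time. For commuting arguments, put
$$\varphi(z_1,\dots,z_L)=\mathrm E\big[z_{\theta(1)}\cdots z_{\theta(\tau)};\ \tau<\infty\big].$$
This rational function is computed from the linear equations
$$\varphi=z_1\Big(\lambda_{11}+\sum_{i\ge2}\lambda_{i1}y_i\Big),\qquad y_i=z_i\Big(\lambda_{1i}+\sum_{j\ge2}\lambda_{ji}y_j\Big).\tag{14}$$

A *joint eigenvalue* is a tuple $\alpha$ with $A_iv=\alpha_iv$ for all $i$ and some $v\ne0$. When $\rho(\mathcal A_0)<1$, the series for $\varphi$ converges at $z_i=\bar\alpha_iA_i$, and at $z_i=\bar\alpha_i\beta_i$ for any joint eigenvalue $\beta$. Indeed, the iteration matrix in (14) is then a restriction of $\mathcal A_0$.

Call $\alpha$ stable, critical or unstable by comparing $\varphi(|\alpha_1|^2,\dots,|\alpha_L|^2)$ with one. Define $V_u$ as in Section 2.

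**Theorem 3.** Under Assumptions 2 and 3, system (13) is mean square stabilizable if and only if the following conditions hold.

(C1) $\rho(\mathcal A_0)<1$.

(C2) For every critical joint eigenvalue $\alpha$,
$$\operatorname{rank}\big(\varphi(\bar\alpha_1A_1,\dots,\bar\alpha_LA_L)-I\quad b\big)=n .$$

(C3) On $V_u$, the coupled Lyapunov equation
$$Z_i+B_{i,u}B_{i,u}'=A_{i,u}\Big(\sum_{j=1}^L\lambda_{ji}Z_j\Big)A_{i,u}',\qquad i=1,\dots,L,\tag{15}$$
has a solution with $Z_1>0$.

The solution of (15) is then unique. If there is no critical joint eigenvalue, a stabilizing controller is
$$u(k)=-\frac{b_u'Z_1^{-1}A_{1,u}}{b_u'Z_1^{-1}b_u}\,x_u(k),\tag{16}$$
with $u=0$ when $V_u=0$.

*Proof.* The input has no effect before the first visit to mode 1. Until that visit, the second moments evolve under
$$X_j\mapsto\sum_{i\ge2}\lambda_{ij}A_iX_iA_i',\qquad j\ge2 .$$
This map has the same spectral radius as $\mathcal A_0$. Thus (C1) is necessary, and we assume it from now on.

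Let $\xi(j)$ be the state at the $j$th visit to mode 1, with $\xi(j)=0$ if that visit never occurs. By the strong Markov property, $\xi$ obeys (2) with
$$M=A_{\theta(\tau-1)}\cdots A_{\theta(1)}A_1,\qquad h=A_{\theta(\tau-1)}\cdots A_{\theta(1)}b,$$
where $(M,h)=0$ if $\tau=\infty$.

By (C1), the expected sum of $|x(k)|^2$ over an excursion, including its endpoint, is at most a constant times the squared norm of its initial state. Hence $(M,h)$ has finite second moments. Moreover, under a linear feedback, $\sum_k\mathrm E|x(k)|^2$ is finite exactly when $\sum_j\mathrm E|\xi(j)|^2$ is finite. So (13) is stabilizable if and only if (2) is.

Let $\mathbb A$ be the algebra generated by $I$ and the $A_i$. The character belonging to $\alpha$ satisfies
$$\nu(\chi)=\varphi(|\alpha_1|^2,\dots,|\alpha_L|^2),\qquad \mathrm E[\bar\chi M]=\varphi(\bar\alpha_1A_1,\dots,\bar\alpha_LA_L).$$
Commutativity also gives $A_1h=Mb$.

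Consider the space of rows $w$ with $w\,\mathrm E[\bar\chi M]=w$. The map $w\mapsto wA_1$ is a bijection of this space, because $A_1$ is a commuting factor of $\mathrm E[\bar\chi M]$. For these rows, $(wA_1)\mathrm E[\bar\chi h]=wb$. Therefore (4) is equivalent to (C2).

Every unstable $\alpha$ has $\alpha_1\ne0$. So $A_{1,u}$ is invertible and $h_u=M_u(A_{1,u}^{-1}b_u)$. Apply Theorem 2 and put $Z_1=A_{1,u}ZA_{1,u}'$. The unstable part is stabilizable exactly when
$$\mathrm E[M_uZ_1M_u']-Z_1=b_ub_u'\tag{17}$$
has a solution $Z_1>0$.

By (C1), the equations (15) for $i\ge2$ determine $Z_2,\dots,Z_L$ from $Z_1$ by a convergent Neumann series. Substituting this series into the first equation sums over all return paths and gives (17). Lemma 2 and Theorem 2 now yield all the assertions. ∎

A *polynomial test* is a finite Boolean combination of sign conditions on real polynomials.

**Corollary 2.** Fix matrices satisfying Assumptions 2 and 3. The set of transition matrices for which (13) is mean square stabilizable has a polynomial test of degree at most $(2nL)^C$, where $C$ is an absolute constant.

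*Proof.* For (C1), use the Schur–Cohn determinants of $\mathcal A_0$. For the classification of the joint eigenvalues and for (C2), apply Cramer's rule to (14) and take minors. For each of the finitely many possible spaces $V_u$, express (C3) by Cramer's rule and Sylvester's criterion. All these polynomials have degree polynomial in $nL$. ∎

**Remark 1.** Corollary 1 of [1] applies to every MJLS, but requires the solution of a nonlinear matrix equation. Under Assumptions 2 and 3, Theorem 3 decides whether that solution exists by linear algebra on the joint eigenspaces. It covers (1) over every finite-state channel with one receiving state.

### 3.3 Markov Packet Losses

In (1), let a reception be followed by a loss with probability $p\in(0,1]$. Let a loss be followed by a reception with probability $r\in(0,1]$. The stationary loss probability and the correlation coefficient are
$$\pi=\frac p{p+r},\qquad \mu=1-p-r .$$
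Let $(A_u,b_u)$ be the part of $(A,b)$ belonging to the eigenvalues of modulus greater than one, and put $\mathcal M=|\det A_u|$.

**Theorem 4.** System (1) is mean square stabilizable if and only if the following conditions hold.

(a) $(A,b)$ is stabilizable and $(1-r)\rho(A)^2<1$.

(b) $\mu\alpha\bar\beta\ne1$ for all eigenvalues $\alpha,\beta$ of $A$ of modulus at least one.

(c) $(1-\pi)G>\pi H$, where
$$A_uGA_u'-G=b_ub_u',\qquad H-\mu A_uHA_u'=b_ub_u'.$$

Suppose in addition that $(A,b)$ is stabilizable, $\rho(A)>1$ and $\mu\ge0$. Then these conditions reduce to
$$\mu\rho(A)^2<1,\qquad \pi<\pi_c:=\frac1{1+\rho(G^{-1}H)}.\tag{18}$$
Whenever the first inequality in (18) holds,
$$\frac{1-\mu\mathcal M^2}{(1-\mu)\mathcal M^2}\le\pi_c\le\frac1{\mathcal M^2}.\tag{19}$$
For fixed $\mu$ and $\mathcal M$, the lower bound is attained if it is positive, and the upper bound is the supremum over all plants.

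*Proof.* Here $A_1=A_2=A$, so (C1) reads $(1-r)\rho(A)^2<1$. With both arguments equal to $z$,
$$\varphi(z)=(1-p)z+\frac{prz^2}{1-(1-r)z},$$
and hence
$$\frac1{\varphi(z)-1}=\frac{1-(1-r)z}{(z-1)(1-\mu z)}=\frac{1-\pi}{z-1}-\frac{\pi}{1-\mu z}.\tag{20}$$
The function $\varphi$ is strictly increasing on its nonnegative interval of convergence, and $\varphi(1)=1$. So the critical and unstable eigenvalues are those with $|\alpha|=1$ and $|\alpha|>1$, respectively.

Let $|\alpha|=1$. By (20), the left kernel of $\varphi(\bar\alpha A)-I$ is the direct sum of the left kernels of $\bar\alpha A-I$ and $I-\mu\bar\alpha A$. The first is nonzero, and $b$ has only one column. Thus (C2) holds at $\alpha$ exactly when $\operatorname{rank}(A-\alpha I\ \ b)=n$ and $I-\mu\bar\alpha A$ is invertible.

Put $\mathcal S(X)=A_uXA_u'$. Equation (17) is $(\varphi(\mathcal S)-I)Z_1=b_ub_u'$. If it has a positive definite solution, the proof of Theorem 2 shows that $(A_u,b_u)$ is controllable and that $\varphi(\mathcal S)-I$ is invertible. The latter is condition (b) for pairs of unstable eigenvalues. Under that condition, (20) gives the unique solution
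$$Z_1=(1-\pi)G-\pi H .$$
Theorem 3 now proves the first assertion.

Under the additional hypotheses, $G>0$. Since $0\le\mu<1-r$, condition (a) implies $\mu\rho(A)^2<1$, which in turn implies (b). In this case
$$H=\sum_{k\ge0}\mu^kA_u^kb_ub_u'(A_u')^k\ge0,$$
so (c) is equivalent to $\pi<\pi_c$. Conversely, assume (18). Evaluate (c) at a left eigenvector whose eigenvalue has modulus $\rho(A)$. By (20), this gives $(1-r)\rho(A)^2<1$.

Taking determinants in $A_uGA_u'=G+b_ub_u'$ gives $b_u'G^{-1}b_u=\mathcal M^2-1$. Therefore $b_ub_u'\le(\mathcal M^2-1)G$ and $A_uGA_u'\le\mathcal M^2G$. The series for $H$ yields
$$\mathcal M^2-1\le\rho(G^{-1}H)\le\frac{\mathcal M^2-1}{1-\mu\mathcal M^2},$$
where the second inequality holds if $\mu\mathcal M^2<1$. Otherwise the lower bound in (19) is trivial. This proves (19).

Finally, take $Ae_j=e_{j+1}$ for $j<n$, $Ae_n=\mathcal Me_1$ and $b=e_1$. If $\mu^n\mathcal M^2<1$, then
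$$G=\frac I{\mathcal M^2-1},\qquad H=\frac{\operatorname{diag}(1,\mu,\dots,\mu^{n-1})}{1-\mu^n\mathcal M^2}.$$
The case $n=1$ attains the lower bound, and $n\to\infty$ approaches the upper bound. ∎

**Remark 2.** For $\mu=0$, (19) recovers the known value $\pi_c=\mathcal M^{-2}$ [5]–[7]. The gain used at a loss is irrelevant in (1). So Theorem 4 is also exact for a constant feedback with no information about the channel.

**Remark 3.** An actuator may hold its last value after a loss instead of applying zero [15]. With the held value as an extra state and its increment as input, this is (1) for
$$\hat A=\begin{pmatrix}A&b\\0&1\end{pmatrix},\qquad \hat b=\binom b1 .$$
By the Hautus test, this pair is stabilizable exactly when $(A,b)$ is. The two strictly unstable parts are then controllable single-input pairs with the same characteristic polynomial, so they are similar. For $\mu\ge0$, holding and zeroing therefore have the same stabilizability region.

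### 3.4 Limits of Explicit Tests

**Theorem 5.** Let $d\ge2$. Each class below contains fixed matrices $(A_i,B_i)$, with $n\le2d+2$ and $L=O(d^3)$, for which every polynomial test in $\Lambda$ for mean square stabilizability has degree at least $2^{d-1}$.

(a) Assumption 3 holds, but the state matrices need not commute.

(b) The state matrices commute and only one mode is actuated, but there are two inputs.

(c) The system is (1), and $\gamma(k)=1$ in exactly two states of the Markov chain.

All three examples have the following structure. The input acts at instants separated by bounded times. At these instants the state has coordinates $x_s$, indexed by *sites* that form one or two *groups*. The input adds a common number $u_g$ to all coordinates of group $g$.

The examples also have a nonnegative *weight matrix* $W$ with the following property. Take any Hermitian form that does not couple the groups, and let $y$ be its diagonal. Given the state $x$ just after one input instant, the expected value of the form just before the next is
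$$\sum_s(Wy)_s|x_s|^2 .$$

In (c), the groups are two copies of the state space, one for each receiving mode. The copy not in use is zero and receives no input. The coordinates there occur in complex conjugate pairs, and all weights will be equal within each pair.

**Lemma 3.** Suppose that $W$ has a positive diagonal. If there are two groups, suppose that it has a positive entry from each group to the other. Let the numbers $\ell_s\in(0,1)$ sum to one on each group, and let $t_s>0$ be constant on each group. If
$$\sum_{s'}W_{ss'}\,t_{s'}\ell_{s'}(1-\ell_{s'})=t_s\ell_s\quad\text{for all }s,\tag{21}$$
then the system is not stabilizable. It becomes stabilizable if one or more positive entries of $W$ are decreased.

*Proof.* Put $V_\eta(x)=\sum_s\eta_s|x_s|^2$, and use the feedback $u_g=-\sum_{s\in g}\ell_sx_s$. The value of $V_\eta$ after the input is a Hermitian form in the state before it. Its diagonal is
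$$(S\eta)_s=(1-\ell_s)^2\eta_s+\ell_s^2\sum_{s'\in g,\ s'\ne s}\eta_{s'},\qquad s\in g .$$
Taking the conditional expectation over one cycle therefore changes $V_\eta$ into $V_{WS\eta}$.

For $\eta_s=t_s\ell_s$ we have $(S\eta)_s=t_s\ell_s(1-\ell_s)$, so (21) gives $WS\eta=\eta$. The chosen feedback minimizes this $V_\eta$ after the input. Under any feedback, $\mathrm EV_\eta$ is thus nondecreasing from cycle to cycle. For a suitable initial state it is positive after the first input, so the system is not stabilizable.

The nonnegative matrix $WS$ is irreducible and has spectral radius one. Decreasing $W$ makes its spectral radius less than one, by the Perron–Frobenius theorem. The same feedback is then stabilizing. ∎

*Proof of Theorem 5. Cases (a) and (b).* The sites are $(g,a)$ with $0\le a\le d$. In (a) we take $g=1$, and in (b) we take $g\in\{1,2\}$. Put $\delta=1/(d+2)$. For $q\in(\delta^2/4,1)^d$ and $1\le a\le d$, define
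$$\ell_{1,0}=\delta,\qquad \ell_{1,a}=\tfrac\delta2+\sqrt{q_a},\qquad \ell_{2,0}=2\delta,\qquad \ell_{2,a}=\delta .$$

Assign a target $\sigma(s)$ to each site with $\ell_s>\delta$. In (a), put $\sigma(1,a)=(1,0)$. In (b), put $\sigma(1,a)=(2,a)$ and $\sigma(2,0)=(1,0)$. The nonzero weights are
$$W_{ss}=\frac1{1-\delta},\qquad W_{s,\sigma(s)}=\frac{\ell_s(\ell_s-\delta)}{\delta(1-\delta)^2}.$$
They are affine in $q$. Since $\ell_{\sigma(s)}=\delta$, equation (21) holds with $t_s=1$. The sums over the groups equal one precisely on the hypersurface
$$\sqrt{q_1}+\dots+\sqrt{q_d}=\tfrac12 ,\tag{22}$$
which meets the domain of $q$.

We now realize $W$. The actuated mode has state matrix $I$, and its input columns are the indicator vectors of the groups. Consider the following pairs $(J,\omega)$:

- for each $a=0,\dots,d$, the projection $J$ onto the sites with second index $a$, with $\omega=1/(1-\delta)$;
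- for each site with a target, $J=e_{\sigma(s)}e_s'$, with $\omega=W_{s,\sigma(s)}$.

From the actuated mode, the chain jumps with probability $\omega/\kappa^2$ to a mode with state matrix $\kappa J$. Here $\kappa$ is a sufficiently large constant. The remaining probability goes to a mode with state matrix zero. All these modes return immediately to the actuated mode. The resulting system has weight matrix $W$, and $\Lambda$ is affine in $q$. In (b) the state matrices commute, since those with different second indices have zero product and each projection is the identity on its block.

By Lemma 3, (22) lies in the boundary of the stabilizable set. Substitute $\Lambda(q)$ into a polynomial test, and consider those of its polynomials that are not identically zero. At each boundary point one of them must vanish. Their product therefore vanishes on (22). It follows that one of them, $f$, satisfies
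$$f\Big(v_1^2,\dots,v_{d-1}^2,\big(\tfrac12-v_1-\dots-v_{d-1}\big)^2\Big)\equiv0 .$$
For generic $v$, changing the signs of the $v_a$ gives $2^{d-1}$ distinct roots of the nonzero polynomial $f(v_1^2,\dots,v_{d-1}^2,\cdot)$. Hence $\deg f\ge2^{d-1}$.

*Case (c): construction.* Put $n=2d+2$ and $r_a=1+(a+1)\varepsilon$ for $0\le a\le d$, with $\varepsilon>0$ to be chosen. The roots of $\zeta^n=-1$ form conjugate pairs $\zeta_a,\bar\zeta_a$. Let $A$ be real with eigenvalues $r_a\zeta_a$ and $r_a\bar\zeta_a$. Choose $b$ so that all eigen-coordinates of $A^{-1}b$ equal one. At a reception, the input is then added to every eigen-coordinate before $A$ is applied.

The polynomial
$$\psi(z)=z\prod_{0\le a\le a'\le d}\ \sum_{j=0}^{n-1}\Big(\frac z{r_ar_{a'}}\Big)^j$$
has nonnegative coefficients and degree $O(d^3)$. It vanishes at $\alpha\bar\beta$ for all distinct eigenvalues $\alpha,\beta$ of $A$.

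On leaving receiving mode $g$, the chain chooses the next receiving mode $g'$ and the waiting time according to the generating function
$$\varphi_{gg'}(z)=\psi(z)f_{gg'}(z)/\psi(1).$$
It then counts down through loss modes, of which $O(d^3)$ suffice. The $f_{gg'}$ are polynomials of degree $d+1$ with positive coefficients and $f_{g1}(1)+f_{g2}(1)=1$.

The zeros of $\psi$ remove all off-diagonal terms of a Hermitian form. So the system has the required structure, with weights
$$W_a^{gg'}=\varphi_{gg'}(r_a^2)$$
between the copies of each coordinate. The numbers $1,r_0^2,\dots,r_d^2$ are distinct. By interpolation, the $4(d+1)$ weights can be varied independently near any admissible choice, with $\Lambda$ an affine function of them.

Take all four $f_{gg'}$ equal and fixed, and write $\varphi_{gg'}=\phi/2$. Then $\phi(1)=1$ and $\phi(z)\ge z$ for $z\ge1$. By continuity in $\varepsilon$, we can arrange that
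$$\sum_{a=0}^d\Big(1-\frac1{\phi(r_a^2)}\Big)=\frac12 .$$
Write $\ell_a$ and $m_a$ for the numbers of Lemma 3 in the two groups, and take the group factors to be $1$ and $t$. Its hypotheses become $\sum_a\ell_a=\sum_am_a=\frac12$ and
$$\begin{aligned}\ell_a&=W_a^{11}\ell_a(1-\ell_a)+W_a^{12}\,t\,m_a(1-m_a),\\ t\,m_a&=W_a^{21}\ell_a(1-\ell_a)+W_a^{22}\,t\,m_a(1-m_a).\end{aligned}\tag{23}$$
They hold at the chosen weights with $t=1$ and $\ell_a=m_a=1-1/\phi(r_a^2)$.

*Case (c): degree.* Solve (23) for $W^{11}$ and $W^{22}$ as rational functions of $\ell,m,t,W^{12},W^{21}$. By Lemma 3, this parametrizes boundary points near the chosen weights. As before, some nonzero polynomial $f(W)$ from the test vanishes identically under this substitution.

Expand $f$ in the free variables $W_0^{12},W_1^{21},\dots,W_d^{21}$. Let $f_0\ne0$ be the coefficient of a monomial of least total degree. Comparing terms of that degree shows that $f_0$ vanishes on (23) with these free variables set to zero. It suffices to bound $\deg f_0$.

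In this reduced family, take as parameters $\ell$, $m$, $t$, $W_0^{21}$ and $W_a^{11}$ for $a\ge1$. Then $W_0^{11}=1/(1-\ell_0)$, and for $a\ge1$,
$$W_a^{22}=\frac1{1-m_a},\qquad W_a^{12}=\frac{W_a^{11}\ell_a^2+(1-W_a^{11})\ell_a}{t\,m_a(1-m_a)}.$$
The remaining weight $W_0^{22}$ depends only on $\ell_0,m_0,W_0^{21}$ and $t$, and it is nonconstant in $t$. These triangular formulas show that the arguments of $f_0$ other than $W_d^{12}$ range over a set with nonempty interior.

For any subset of the indices $1\le a<d$, replace $\ell_a$ by $1-1/W_a^{11}-\ell_a$. Adjust $\ell_d$ to keep the sum equal to $1/2$. This changes no argument of $f_0$ except $W_d^{12}$.

Generically, $\ell_d$ takes $2^{d-1}$ distinct values in this way. Two of them give the same $W_d^{12}$ only if their sum is $1-1/W_d^{11}$, which fails for generic $W_d^{11}$. Hence $\deg f\ge\deg f_0\ge2^{d-1}$. ∎

**Remark 4.** Theorem 5 excludes tests built from determinants of polynomial size whose entries have polynomial degree in $\Lambda$, as in Corollary 2. It does not exclude numerical tests by the CARE or by LMIs, or formulas with radicals.

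## 4 Numerical Examples

Consider (1) with $b=(1\ \ 1)'$, $\mu=1/4$ and the two plants
$$A_+=\operatorname{diag}\big(\tfrac32,\tfrac43\big),\qquad A_-=\operatorname{diag}\big(\tfrac32,-\tfrac43\big).$$
Their eigenvalues have the same moduli. Under independent losses, both have critical loss probability $1/4$. The matrices of Theorem 4 are
$$G_+=\begin{pmatrix}4/5&1\\1&9/7\end{pmatrix},\qquad H_+=\begin{pmatrix}16/7&2\\2&9/5\end{pmatrix},$$
$$G_-=\begin{pmatrix}4/5&-1/3\\-1/3&9/7\end{pmatrix},\qquad H_-=\begin{pmatrix}16/7&2/3\\2/3&9/5\end{pmatrix}.$$
The number $\rho(G^{-1}H)$ is the larger root of $\det(H-tG)=0$, which gives the following values.

| Plant | Equation for $t$ | $\pi_c$ |
|---|---|---|
| $A_+$ | $35t^2-464t+140=0$ | $0.072$ |
| $A_-$ | $10115t^2-53176t+40460=0$ | $0.187$ |

Under correlated losses, the threshold therefore depends on the arguments of the eigenvalues as well as on their moduli.

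Now take $p=1/8$ and $r=5/8$, so that $\pi=1/6$. The plant $A_+$ is not stabilizable. For $A_-$, formula (16) gives
$$u=-\tfrac{129}{136}x_1+\tfrac{25}{51}x_2 .$$
This gain can be checked directly. After each reception the state lies on the line spanned by $(25,-43)'$. Between receptions it is multiplied by
$$\frac{25(3/2)^\tau+43(-4/3)^\tau}{68},$$
whose second moment is approximately $0.796<1$.

## 5 Conclusions

For MJLS with commuting state matrices and a scalar input in one mode, we have reduced mean square stabilizability to explicit linear-algebraic conditions. They give the exact stabilizability region of every single-input plant over a two-state Markov packet-loss channel. Noncommuting matrices, a second input, or a second actuated mode can each force polynomial tests to have exponential degree. Our two-input example uses mode-dependent state matrices and many modes. It therefore does not settle whether a low-degree test exists for multi-input plants over the two-state channel.
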